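# Non-Negative PCA of Place Cells Crystallizes: Exact Optimality and Long-Range Order of Hexagonal Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained to encode position with non-negative units often develop hexagonal firing patterns. A standard explanation models this training as non-negative principal component analysis (PCA) of place cells. However, existing arguments compare selected lattices or replace the constraint by a cubic penalty, and they do not identify the global optimum. We solve the problem for every band-pass covariance with a sufficiently sharp peak on a circle of frequencies. The bandwidth is fixed and positive, and no periodicity is assumed. The optimal variance in the plane is exactly that of a rectified hexagonal wave, about $0.6445$ of the unconstrained optimum. Moreover, in an arena of radius $L$, every optimal pattern agrees with perfect hexagonal grids on windows of radius $R$, up to a relative mean squared error of $O(R^2/L^2)$. The objective therefore forces long-range order.

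## 1 Introduction

Grid-like units in networks trained for navigation are a prominent example of a learned representation that resembles one found in the brain (Banino et al., 2018; Cueva & Wei, 2018). Dordek et al. (2016) and Sorscher et al. (2019; 2023) traced the phenomenon to a simple problem: find the non-negative pattern that captures the most variance of a population of place cells. When the place-cell spectrum peaks on a circle, numerical solutions are hexagonal. Nonetheless, the problem is non-convex, and its feasible set contains quasicrystals, distorted lattices, lattices with defects and disordered patterns. To our knowledge, it has remained open whether the global optimum is a hexagonal grid for any square-integrable tuning curve.

In this paper, we prove that it is, for all sufficiently selective band-pass tuning curves. The main difficulty is the positive bandwidth. An analysis at a single wavelength, combined with continuity, determines the optimum only up to an error. It leaves open that sparse defects or slow distortions gain a little variance and destroy the lattice at large distances. We exclude both.

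Our contributions are as follows:

- We determine the exact optimal value of non-negative PCA at positive bandwidth. We also bound the distance of any pattern from a perfect grid, at every large scale, by its loss in variance (Theorem 1).
- We show that optimal patterns in bounded arenas of arbitrary shape are ordered on windows as large as a fixed fraction of the inradius (Theorem 2).
- We prove a rigidity inequality for band-limited functions that has no additive error and whose constants do not depend on the window size (Proposition 1). Both theorems follow from it.

## 2 Background

We write $t_\pm=\max(\pm t,0)$ and $\mathcal L=1+\Delta$. Unmarked norms and inner products are those of $L^2(\mathbb R^2)$. The *spectrum* of a function is the support of its Fourier transform. We write $\langle u\rangle$ for the spatial mean of $u$ and $\operatorname{avg}_B u$ for its average over a set $B$. Let $\mathbb A=\{\xi:\frac12\le|\xi|\le\frac32\}$.

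**Definition 1 (Non-negative PCA).** Let $\Sigma$ be the Fourier multiplier with an even symbol $m:\mathbb R^2\to[0,1]$, and let $\Omega\subseteq\mathbb R^2$ be an arena. The problem is
$$
\mathrm{OPT}(\Omega)=\sup\{\langle g,\Sigma g\rangle:\ g\ge0,\ \|g\|=1,\ g=0\text{ outside }\Omega\}. \tag{NPCA}
$$

**Place cells** with tuning curves $p(\cdot-c)$, $c\in\mathbb R^2$, give $m=|\hat p|^2$. A hidden unit with activity $g\geq 0$ and an optimal linear readout reduces the squared error of reconstructing them by $\langle g,\Sigma g\rangle/\|g\|^2$.

**Definition 2 (Hexagonal waves).** A *star* is a set $\{\pm k_1,\pm k_2,\pm k_3\}$ of unit vectors with $k_1+k_2+k_3=0$. It generates a lattice $\Gamma$ whose vectors have lengths $0,1,\sqrt3,2,\dots$. Let $H(x)=\sum_j\cos(k_j\cdot x)$, and let $\mathcal H$ consist of all non-negative multiples of rotations and translations of $H$. Set
$$\lambda=\langle H_+^2\rangle/\langle H^2\rangle\approx0.6445,\qquad \kappa=2\lambda-1 .$$

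**Definition 3 (Disorder).** For $g\ge0$ with $\|g\|=1$, the disorder at scale $R$ is
$$
\mathrm{Dis}_R(g)=\int_{\mathbb R^2}\ \inf_{G\in\mathcal H}\ \operatorname{avg}_{B(x,R)}|g-G_+|^2\,dx\ \in[0,1].
$$
Each window must be fitted with one amplitude, one orientation and one phase.

**Fact 1.** A non-zero vector is the sum of at most one unordered pair of unit vectors. Consequently:

- Three unit vectors with sum zero lie in one star.
- Four unit vectors with sum zero form two opposite pairs.
- Two unit vectors with sum in $\Gamma\setminus\{0\}$ lie in the star of $\Gamma$.

**Fact 2.** The spectrum of $H_+-\lambda H$ lies in $\Gamma$ and omits the star. Indeed, the six coefficients of $H_+$ on the star agree by symmetry, and $\langle H_+H\rangle=\lambda\langle H^2\rangle$.

## 3 Crystallization of Non-Negative PCA

We begin with the whole plane and then turn to bounded arenas.

**Theorem 1 (Crystallization).** *There are absolute constants $D_0,R_0,C$ with the following property. Suppose that $D\ge D_0$ and*
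$$
0\le m(\xi)\le\frac{\mathbf 1_{\mathbb A}(\xi)}{1+D(|\xi|^2-1)^2}. \tag{1}
$$
*Then every $g\ge0$ with $\|g\|=1$ satisfies $\langle g,\Sigma g\rangle\le\lambda$. Moreover, for all $R\ge R_0$,*
$$
\mathrm{Dis}_R(g)\le C\Big(1+\frac{R^2}{D}\Big)\big(\lambda-\langle g,\Sigma g\rangle\big).
$$

No limit in $D$ is taken. An example is $m=(1-D(|\xi|^2-1)^2)_+$ for any fixed large $D$. The proof is in Section 4.

**Remark 1.** Lifting $g$ to the kernel $g(x)g(y)$ turns (NPCA) into a linear problem over completely positive kernels. The usual relaxation to positive semidefinite, pointwise non-negative kernels cannot prove Theorem 1. After a slowly varying cutoff and normalization, the kernel $0.29+0.71J_0(|x-y|)$ is feasible for that relaxation. Its value in the example tends to $0.71>\lambda$.

### 3.1 Bounded Arenas

**Theorem 2 (Long-range order).** *Assume (1) with $D\ge D_0$, and also $m(\xi)\ge1-D'(|\xi|^2-1)^2$ for some $D'\ge D$. If $\Omega$ contains a disc of radius $L$, then*
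$$\lambda-CD'/L^2\le \mathrm{OPT}(\Omega)\le\lambda .$$
*In particular, $\mathrm{OPT}(\mathbb R^2)=\lambda$. Every feasible $g$ with value at least $\mathrm{OPT}(\Omega)-\varepsilon$ satisfies, for all $R\ge R_0$,*
$$
\mathrm{Dis}_R(g)\le C\Big(1+\frac{R^2}{D}\Big)\Big(\frac{D'}{L^2}+\varepsilon\Big).
$$

The proof is in Appendix D. For the example above, an optimal pattern has disorder at most $CR^2/L^2$ whenever $R\ge\max(R_0,\sqrt D)$.

**Remark 2.** Suppose that $m\le\eta$ outside $\mathbb A$, instead of vanishing there. Applying the theorems to $m\mathbf 1_{\mathbb A}$ gives the same disorder bound with $\varepsilon+\eta$ in place of $\varepsilon$. For the Gaussian ring $m=e^{-D(|\xi|^2-1)^2}$, order thus extends over distances exponential in $D$ once the arena is large enough.

**Remark 3.** Consider $n$ non-negative orthonormal components that maximize the total variance. The arena contains $n$ disjoint discs of radius $cL/\sqrt n$, so the optimal total is at least $n\lambda-Cn^2D'/L^2$. By Theorem 1, the average disorder of the components is at most $C(1+R^2/D)\,nD'/L^2$.

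## 4 A Rigidity Inequality for Band-Limited Patterns

**Proposition 1 (Rigidity).** *There are absolute constants $K,R_0,c>0$ such that, for every $R\ge R_0$ and every real $f\in L^2(\mathbb R^2)$ with spectrum in $\mathbb A$,*
$$
E_R(f):=\lambda\|f\|^2-\|f_+\|^2+KR^2\|\mathcal Lf\|^2\ \ge\ c\int\inf_{G\in\mathcal H}\operatorname{avg}_{B(x,R)}|f-G|^2\,dx .
$$

*Proof sketch.* We localize with a band-limited window of radius $R$. By Fact 2, the local energy has no linear term at any point of $\mathcal H$. We then argue by contradiction as $R\to\infty$, normalizing the distance from $\mathcal H$ to be one.

If the amplitude stays bounded, the pattern converges to a stationary solution of $\mathcal LF=0$, which must be hexagonal. An inverse theorem for three-wave interactions turns this local order into one phase and orientation across the whole window.

If the amplitude diverges, the pattern is a grid plus a perturbation that is small on average but may be large on a sparse set. Waves in different directions cannot concentrate together, so the large part consists of beams, and each beam costs energy. The remaining perturbations of zero cost are tangent to $\mathcal H$. Appendices A–C give the full proof.

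*Proof of Theorem 1.* Let $v=\langle g,\Sigma g\rangle$ and $f=\Sigma g$. Condition (1) gives $\|f\|^2+D\|\mathcal Lf\|^2\le v$, and $g\ge0$ gives $v\le\langle g,f_+\rangle$. Take $D_0=\max(2,\,2KR_0^2/\lambda)$. Then
$$
\lambda(\lambda-v)=\lambda^2-2\lambda v+\lambda v\ \ge\ \|\lambda g-f_+\|^2+E_{R_0}(f)+\tfrac{\lambda D}{2}\|\mathcal Lf\|^2 .
$$
All three terms are non-negative, so $v\le\lambda$. The same inequality gives
$$E_R(f)\le E_{R_0}(f)+KR^2\|\mathcal Lf\|^2\le C(1+R^2/D)(\lambda-v).$$
The disorder bound follows from Proposition 1 and $|\lambda g-G_+|\le|\lambda g-f_+|+|f-G|$. ∎

## 5 Related Works

**Normative models of grid cells.** Dordek et al. (2016) introduced (NPCA), solved it numerically, and compared lattice solutions in the Fourier domain. Sorscher et al. (2019; 2023) connected it to trained networks. They explained hexagons through the cubic term of a soft non-negativity penalty, the mechanism of Alexander & McTague (1978). These remain the two justifications listed in the review of Dorrell & Whittington (2026). Schaeffer et al. (2022) showed that the emergence of grids is sensitive to the tuning curve, and Mathis et al. (2015) optimized a different objective among periodic codes. Unlike the analytical arguments in these works, ours keeps the hard constraint and compares all square-integrable patterns.

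**Crystallization.** Proofs that an isotropic energy has a periodic ground state are rare beyond one dimension (Blanc & Lewin, 2015). Theil (2006) gave one for point particles in the plane with a narrow potential well. Our unknown is a field, and the well is narrow in frequency. The relevant defects therefore include long beams.

**Techniques.** Fact 1 underlies the $L^4$ estimates of Fefferman (1973), Zygmund (1974) and Córdoba (1977). We separate transverse from parallel interactions as in Bourgain & Guth (2011), and Lemma 1 is a form of compensated compactness (Tartar, 1979). Appendix B uses a Stein identity (Stein, 1986) and a spectral-gap argument in the style of Latała & Oleszkiewicz (1994). Brown et al. (2022) and Prakhya et al. (2025) treat the positive and negative parts of a pre-activation separately in a lifted second-moment problem. Our certificate makes the same split and uses fourth moments.

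## 6 Conclusions and Future Directions

We showed that non-negative PCA of selective band-pass place cells has exactly the hexagonal optimal value, and that its optimizers have long-range order.

**Limitations.** The threshold $D_0$ comes from a compactness argument and is not explicit. Our hypotheses do not cover the broad difference-of-Gaussians spectra common in simulations. For spectra with tails outside $\mathbb A$, we obtain only the approximate statement of Remark 2. We do not analyze training dynamics.

**Future work.** It would be useful to make $D_0$ explicit and to prove exact periodicity when the covariance also weights the higher harmonics of the grid. Three dimensions need a new approach, since Fact 1 fails there.

# Appendix

## A Sectors and Transversality

We write $b[u]$ for the Fourier multiplier with symbol $b$ applied to $u$. Let $v_R=R^{-2}v(\cdot/R)$ and $Q(t)=t|t|=2t_+^2-t^2$.

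Fix $\omega(x)=(1+|x|^2)^{-50}$. Also fix a radial Schwartz function $\psi>0$ with spectrum in the unit disc and $\int\psi^2=1$, and set $w=\psi^2$. Such a $\psi$ is obtained by convolving the square of a band-limited function with a Gaussian.

**Definition 4 (Sector system).** Cut the unit circle into $6M$ equal arcs with midpoints $n_j$, and let $j^*=j+3M$ modulo $6M$. Choose $\chi_j\in C_c^\infty(\mathbb R^2\setminus\{0\};[0,1])$ that are rotated copies of one another. We require the directions in the support of $\chi_j$ to lie in a closed arc $I_j$ interior to the $j$-th arc. For real $u$, put $Z_j=\chi_j[u]$, so that $Z_{j^*}=\bar Z_j$. For $1\le j\le3M$, put $Y_j=Z_j+Z_{j^*}$.

Given $M$, $\varepsilon>0$ and a finite measure $\mu$ on the circle, we can arrange
$$\int\Big(1-\sum_j\chi_j\Big)^2d\mu\le\varepsilon^2 \tag{2}$$
by choosing cuts that are not atoms of $\mu$.

Let $\mathcal K_j$ be the closed double cone spanned by the chords of $I_j$. For $l\ne j,j^*$, we have $\mathcal K_j\cap\mathcal K_l=\{0\}$. Suppose that the spectrum of $u$ is within $1/R$ of the circle. Then $|Z_j|^2$ and $e^{-ik\cdot x}Z_j$, for $k\in I_j$, have spectra within $2/R$ of $\mathcal K_j$.

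**Lemma 1 (Transversality).** *Fix $l\ne j,j^*$ and a Schwartz function $v$ with compact spectrum. There are a Schwartz function $\varphi$ and a constant $C$ with the following property. Let $U,V$ be square integrable against some polynomially decaying weight, with spectra within $2/R$ of $\mathcal K_j,\mathcal K_l$ respectively. Then*
$$
\int v_RUV=\int v_R(\varphi_R*U)(\varphi_R*V),\qquad\Big|\int v_RUV\Big|\le C\int\omega_R|U|\int\omega_R|V| .
$$
*Suppose further that, along a sequence of such data, $U_n(R_n\cdot)$ and $V_n(R_n\cdot)$ are bounded in $L^1(\omega)$ and converge as distributions to functions $U,V$ of the same integrability class. Then $\int v_{R_n}U_nV_n\to\int vUV$.*

*Proof.* Rescale to $R=1$. On the two spectra, $|\xi|+|\xi'|\le C(1+|\xi+\xi'|)$. Hence the frequencies that contribute to $\int vUV$ lie in a fixed disc. Choose $\hat\varphi=1$ near that disc. This proves the identity for compact spectra, and mollification gives it in general.

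The bound $|\varphi*U|\le C\omega^{-1}\int\omega|U|$ gives the inequality. With dominated convergence and the identity for the limits, it also gives the last claim. ∎

We also use an elementary bound. If $\Phi(0)=0$ and $\Phi'$ is 2-Lipschitz, then $|\Phi(a+b)-\Phi(a)-\Phi(b)|\le2|ab|$. By induction,
$$
\Big|\Phi\Big(\sum_jy_j\Big)-\sum_j\Phi(y_j)\Big|\le2\sum_{j<l}|y_jy_l| . \tag{3}
$$

## B Stationary Waves

A *random wave* is a smooth, real, stationary random field $F$ on $\mathbb R^2$ with $\mathcal LF=0$ and $\mathbb EF^2<\infty$. Fields inside expectations are evaluated at the origin. A trigonometric polynomial with unit frequencies becomes an ergodic random wave under the Haar measure on the closure of its translates. Expectations are then spatial means.

The compactness argument needs the following property of its limits.

**Proposition 2.** *Every random wave satisfies $\mathbb EF_+^2\le\lambda\,\mathbb EF^2$. Equality forces $F\in\mathcal H$ almost surely.*

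We first prove three lemmas.

**Lemma 2.** $0.644<\lambda<0.647$.

*Proof.* The variable $u=3+2H$ is the squared length of a sum of three independent uniform unit vectors. By Borwein et al. (2012), its density on $[0,9]$ is
$$\frac{\sqrt3}{\pi(3+u)}\,{}_2F_1\big(\tfrac13,\tfrac23;1;z\big),\qquad z=\frac{u(9-u)^2}{(3+u)^3}.$$
We have $\lambda=\mathbb E(u-3)_+^2/6$. On $[3,9]$ we have $z\le\frac12$, so the hypergeometric factor lies between $1+\frac29z$ and $1+\frac{28}{81}z$. The claim follows from
$$\int_3^9\frac{(u-3)^2}{3+u}\,du=36\ln2-18,\qquad\int_3^9\frac{(u-3)^2z}{3+u}\,du=576\ln2-399 .\qquad ∎$$

**Lemma 3 (One star).** *For $A\in\mathbb C^3$, let $u_A=2\operatorname{Re}\sum_jA_je^{ik_j\cdot x}$.*

1. *We have $\langle(u_A)_+^2\rangle\le\lambda\langle u_A^2\rangle$, with equality only if $u_A\in\mathcal H$.*
2. *The form $q(A)=\langle(\lambda-\mathbf 1_{H>0})u_A^2\rangle$ is positive semidefinite. Its kernel consists of the vectors $A_j=\alpha+i\beta_j$ with $\alpha,\beta_j$ real and $\sum\beta_j=0$.*
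3. *We have $\langle\mathbf 1_{H>0}\rangle\le\frac12$.*

*Proof.* (1) Let $f$ maximize $\langle Q(f)\rangle/\langle f^2\rangle$ over these waves, with value $\kappa^*\ge\kappa>0.288$. After a translation,
$$f=a\cos x+b\cos y+c\cos(x+y-\phi),$$
where $a,b,c\ge0$ and $x,y$ are independent uniform angles. We have $abc>0$, since otherwise $f$ is symmetrically distributed.

Given $s=x+y$, the first two terms have the law of $r(s)\cos v$, where $r(s)=|a+be^{is}|$ and $v$ is uniform. Let $J(r,t)=2\,\mathbb E_v|r\cos v+t|$. This function increases in $r$, strictly when $r>|t|$. For $0<\phi<\pi$,
$$
\partial_\phi\langle Q(f)\rangle=\frac c{2\pi}\int_0^\pi\big[J(r(s+\phi),c\cos s)-J(r(s-\phi),c\cos s)\big]\sin s\,ds<0,
$$
because $r(s+\phi)<r(s-\phi)$. The objective is even in $\phi$, so $\phi=0$.

Suppose that $a\ne b$, and let $f'$ be the maximizer obtained by exchanging them. The Lagrange conditions for $f$ and $f'$ give
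$$\kappa^*\langle(f-f')^2\rangle=\langle(|f|-|f'|)(f-f')\rangle .$$
Substitute $x=u+v$ and $y=u-v$. Then
$$\tfrac12(f+f')=(a+b)\cos u\cos v+c\cos2u,\qquad \tfrac12(f-f')=(b-a)\sin u\sin v .$$
The ratio $(|f|-|f'|)/(f-f')$ equals $(f+f')/|f-f'|$ clipped to $[-1,1]$. Its average over $v$ and $\pi-v$ is therefore at most $\mathbf 1_{\cos2u>0}$. Hence
$$\kappa^*\le\langle2\sin^2u\,\mathbf 1_{\cos2u>0}\rangle=\tfrac12-\tfrac1\pi<0.19,$$
a contradiction. By symmetry $a=b=c$, which proves (1).

(2), (3) Maximality makes $q$ positive semidefinite. Invariance under scaling and translation puts the stated vectors in its kernel. Note that $2q(A)=\langle(\kappa-\operatorname{sign}H)u_A^2\rangle$, and that even and odd waves are $q$-orthogonal.

With $H=2\cos u\cos v+\cos2u$, the same reflection in $v$ shows that $q>0$ on $\cos x-\cos y$. By the irreducibility of the permutation action, $q$ is positive definite on the even waves orthogonal to $H$.

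The function $\sigma(u)=\mathbb E_v\operatorname{sign}H$ has the sign of $\cos2u$ and modulus $\mathbb P_v(2|\cos u\cos v|<|\cos2u|)$. Thus $\sigma(u)+\sigma(u+\frac\pi2)\le0$. This gives $\langle\operatorname{sign}H\rangle\le0$, which is (3). It also gives $q>0$ on $\sin2u=\sin(x+y)$, so the odd part of the kernel has dimension exactly two. ∎

**Lemma 4 (Moments).** *Let $F$ be an ergodic random wave with $\mathbb EF^2=1$ and spectral measure $\mu$. Then $\mathbb EF^4\le3$. If every star has $\mu$-mass less than $\frac45$, then*
$$\mathbb E|\nabla F|^4+3\,\mathbb EF^3+\tfrac13\mathbb EF^4\le4.527 .$$

*Proof.* Choose sector systems with $F_M=\sum_jZ_j\to F$ in $L^2$ as $M\to\infty$. Put $a_j=\mathbb E|Z_j|^2$ and $S_M=\sum_j|Z_j|^2$.

*Step 1: pairs.* Let $l\ne j,j^*$, $U=|Z_j|^2-a_j$ and $V=|Z_l|^2-a_l$. Lemma 1 gives
$$\Big|\int w_RUV\Big|\le C\int\omega_R|\varphi_R*U|\int\omega_R|\varphi_R*V| .$$
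As $R\to\infty$, both factors tend to zero in probability by the mean ergodic theorem. So $\int w_R|Z_jZ_l|^2\to a_ja_l$ in probability. The ergodic theorem, applied first to truncations, yields $\mathbb E|Z_jZ_l|^2=a_ja_l$.

*Step 2: integrability.* By Fact 1, the products $Z_jZ_l$ for distinct unordered pairs with $l\neq j,j^*$ have disjoint spectra. Hence $O_M=\sum_j\sum_{l\ne j,j^*}Z_jZ_l$ satisfies $\mathbb EO_M^2\le2$. Also $F_M^2\le|O_M|+2S_M$.

Let $W_M=(1-S_M/2)_+$. Then $\mathbb EW_M\ge\frac12$ and $\mathbb EW_MF_M^4\le36$. Since $\mathbb E|S_M(y)-S_M(0)|\le C|y|/M$, every weak limit point of $W_M$ is translation invariant. It is therefore a constant of size at least $\frac12$. It follows that $\mathbb E\min(F^4,T)\le72$ for all $T$. Thus $F$, $\nabla F$ and the $Z_j$ have finite fourth moments.

*Step 3: the diagonal.* For $0<|\xi|<2$, write $\xi=k+k'$ with unit vectors $k,k'$, and put $b(\xi)=\sum_j\chi_j(k)\chi_{j^*}(k')$. This function is smooth, lies in $[0,1]$, and vanishes for $|\xi|>C/M$. Away from the origin, the Fourier transform of $S_M$ is $b$ times that of $F^2$.

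By ergodicity, $\operatorname{Var}S_M$ is thus at most the spectral mass of $F^2$ in $\{0<|\xi|\le C/M\}$, which tends to zero. Step 1 then gives $\sum_j\operatorname{Var}|Z_j|^2=\frac12\operatorname{Var}S_M\to0$.

*Step 4: expansion.* Group the sectors into $M$ orbits under rotation by $60^\circ$. In one orbit, let $p_1,p_2,p_3$ be the values of $2a_j$ on the three opposite pairs. Define $e$ and $\zeta\in[0,1]$ by
$$e=p_1+p_2+p_3,\qquad e\zeta=\big|p_1+p_2\exp(2\pi i/3)+p_3\exp(4\pi i/3)\big| .$$
Then
$$3\sum p_i^2=e^2(1+2\zeta^2),\qquad 27p_1p_2p_3\le e^3(1-3\zeta^2+2\zeta^3)\le e^3(1-\zeta^2)^2 .$$

Let $V_M=\sum_jin_jZ_j$, which tends to $\nabla F$ in $L^2$. By Fact 1, a product of four $Z$'s has mean zero unless its indices form two opposite pairs. A product of three has mean zero unless its sectors are $120^\circ$ apart. In that case, Step 1 bounds its mean in modulus by $\sqrt{a_ja_{j'}a_{j''}}$. Summing over orbits, and up to $o(1)$, we obtain
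$$
\mathbb EF_M^4=3-\sum e^2\big(\tfrac12+\zeta^2\big),\qquad \mathbb EF_M^3\le\sqrt{\tfrac23}\sum e^{3/2}(1-\zeta^2),
$$
$$
\mathbb E|V_M|^4=1+2\sum_{j,l}a_ja_l(n_j\cdot n_l)^2-3\sum_ja_j^2\le2+\sum e\zeta^2-\sum e^2\big(\tfrac12+\zeta^2\big).
$$
For the last inequality, view $n_j$ as a complex number. Then $2\sum a_ja_l(n_j\cdot n_l)^2=(\sum a_j)^2+|\sum a_jn_j^2|^2$, and $|\sum a_jn_j^2|\le\sum e\zeta\le(\sum e\zeta^2)^{1/2}$.

Fatou's lemma gives $\mathbb EF^4\le3$. The combination in the lemma, evaluated on $F_M$ and $V_M$, is up to $o(1)$ at most
$$
3+\sum e\Big[(1-\zeta^2)\big(\sqrt{6e}-\tfrac23e\big)+\zeta^2(1-2e)\Big]\le3+\sum\Xi(e),
$$
where $\Xi(e)=\max(e,\sqrt6\,e^{3/2}-\frac23e^2)$.

The function $\Xi$ is convex and increasing on $[0,1]$, with $\Xi(0)=0$. We have $\sum e\le1$, and every $e\le\frac45$ for large $M$. Therefore $\sum\Xi(e)\le\Xi(\frac45)+\Xi(\frac15)<1.527$. The fourth-moment bounds pass to the limit by Fatou's lemma, and the third moment converges by uniform integrability. ∎

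*Proof of Proposition 2.* By ergodic decomposition and scaling, assume that $F$ is ergodic and $\mathbb EF^2=1$.

**Case 1: every star has mass less than $\frac45$.** Let $\theta(t)=(t+1)(t+2)$ for $t\le0$, and define $\theta$ on $t>0$ by the table below. Put $\Theta(t)=\int_0^t\theta$ and
$$S(t)=4+12t+9t^2+3t^3+\tfrac13t^4-27.25\,t_+^2+2t\Theta(t)-\theta(t)^2 .$$
Then $S=0$ for $t\le0$, and for $t>0$:

| Interval | $\theta(t)$ | $S(t)-t^4/3$ |
|---|---|---|
| $[0,0.4]$ | $2+1.5t$ | $6t-16.5t^2+4.5t^3$ |
| $[0.4,0.75]$ | $2.6$ | $-2.76+11.76t-13.05t^2+3t^3$ |
| $[0.75,1.25]$ | $3.275-0.9t$ | $-6.725625+17.14875t-12.51t^2+2.1t^3$ |
| $[1.25,2]$ | $4.15-1.6t$ | $-13.2225+23.44t-12.51t^2+1.4t^3$ |
| $(2,\infty)$ | $0$ | $4+20.36t-18.25t^2+3t^3$ |

We check that $S\ge0$:

- $S$ is concave between consecutive points of $0,0.4,0.75,1.25,1.6$. Its values there are at least $0,0.05,0.09,0.07,0.17$.
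- For $|s|\le0.2$, we have $S(1.8+s)=0.1011-0.212s+1.53s^2+3.8s^3+s^4/3>0$.
- For $s>-0.3$, we have $S(2.3+s)\ge0.114-0.243|s|+11s^2>0$.

The divergence of the stationary field $\Theta(F)\nabla F$ has mean zero, so $\mathbb E\,\theta(F)|\nabla F|^2=\mathbb E\,F\Theta(F)$. Consequently,
$$
0\le\mathbb E\big(|\nabla F|^2-\theta(F)\big)^2+\mathbb ES(F)=13+\mathbb E|\nabla F|^4+3\,\mathbb EF^3+\tfrac13\mathbb EF^4-27.25\,\mathbb EF_+^2 .
$$
Lemmas 2 and 4 give $\mathbb EF_+^2\le17.527/27.25<0.644<\lambda$.

**Case 2: some star has mass $e\ge\frac45$.** Write $F=\sqrt e\,u+h$, where $\sqrt e\,u$ is the spectral component on that star. Then $\mathbb Eh^2=1-e$. By ergodicity, $u$ is a random translate of a fixed one-star wave with $\langle u^2\rangle=1$.

Approximate $h$ in $L^2$ by filtered waves whose spectra avoid the star. Fact 1 then shows that $h$ and $h^2$ are uncorrelated with every continuous function of $u$.

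For all real $t,s$ and all $c\ge0$,
$$
(t+s)_+^2\le t_+^2+2t_+s+(1-ct_-)^2s^2+c^2s^4/11 . \tag{4}
$$
This is immediate unless $t<0$, $s>t_-$ and $r=cs>1$. In that case, maximizing over $t_-$ gives
$$(s-t_-)^2-(s-rt_-)^2\le s^2\,\frac{r-1}{r+1}\le\frac{s^2r^2}{11},$$
since $r^3+r^2-11r+11>0$ for $r\ge1$.

Write $\langle u_+^2\rangle=\lambda-d$, where $d\ge0$ by Lemma 3. Let $a=\langle u_+\rangle=\langle u_-\rangle$. We bound $a$ from below.

Integration by parts gives $\langle|\nabla u_+|^2\rangle=\langle u_+^2\rangle$. By Parseval's identity, the frequencies of length at least $\sqrt3$ therefore carry energy at most $a^2/2$ in $u_+$. The projection $P$ of $u_+$ onto the star satisfies $\langle P^2\rangle\le\langle u_+P_+\rangle$, so $\langle P^2\rangle\le\lambda\langle u_+^2\rangle$ by Lemma 3. Hence $\frac32a^2\ge(1-\lambda)(\lambda-d)$. Lemma 2 now gives
$$a\ge0.39\,(1-d/\lambda)\ge0.39-0.61d .$$

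Apply (4) with $t=\sqrt e\,u$, $s=h$ and $c=0.9/\sqrt e$. Lemma 4 gives $\mathbb Eh^4\le3(1-e)^2$, and $(1-e)/e\le\frac14$. Thus
$$
\begin{aligned}
\mathbb EF_+^2&\le e(\lambda-d)+(1-e)\Big[1-1.8a+0.81(1-\lambda+d)+0.81\cdot\tfrac3{44}\Big]\\
&\le e(\lambda-d)+(1-e)(0.642+2d)\ \le\ \lambda-0.002(1-e).
\end{aligned}
$$
Equality in the proposition requires $e=1$, and Lemma 3 then gives $F\in\mathcal H$. ∎

## C Proof of Proposition 1

For a window radius $R\ge10$, define
$$\|u\|_\omega^2=\int\omega_R|u|^2,\qquad\|u\|_w^2=\int w_R|u|^2,\qquad\|u\|_B^2=\operatorname{avg}_{B(0,R)}|u|^2 .$$
We have $\|u\|_B\le C\|u\|_w\le C'\|u\|_\omega$. Let $d_\omega(f)$ and $d_B(f)$ be the corresponding distances from $f$ to $\mathcal H$. Put
$$\mathcal E(f)=\int w_R(\lambda f^2-f_+^2),\qquad\Psi(t,s)=(t+s)_+^2-t_+^2-2t_+s\in[0,s^2].$$

The spectrum of $w_R$ lies in a disc of radius $2/R<\sqrt3-\frac32$. Let $G\in\mathcal H$, and let $h$ have spectrum in $\mathbb A$. Then $\mathcal E(G)=0$, and $\int w_R(\lambda G-G_+)h=0$ by Fact 2. Therefore
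$$
\mathcal E(G+h)=\int w_R\big(\lambda h^2-\Psi(G,h)\big). \tag{5}
$$
In particular, $|\mathcal E(f)|\le Cd_\omega(f)^2$ whenever $f$ has spectrum in $\mathbb A$.

**Lemma 5 (Beams cost energy).** *There are $\rho,c_1>0$ such that, for all $G\in\mathcal H$ and all plane waves $u=a\cos(k\cdot x+\phi)$ with $|k|=1$,*
$$\operatorname{avg}_{B(0,\rho)}\Psi(G,u)\le(\lambda-c_1)a^2/2 .$$

*Proof.* We may take $a=1$ and $G=tH(\cdot+b)$. Allow $t=\infty$, with $\Psi=\mathbf 1_{H(\cdot+b)\ge0}\,u^2$ there. The parameters $(t,b,k,\phi)$ form a compact space on which translations act. The value of $\Psi$ at the origin is bounded and upper semicontinuous on this space.

Every orbit has mean $\langle\Psi\rangle<\lambda/2$, for the following reasons.

- For finite $t$, Fact 2 gives $\lambda/2-\langle\Psi\rangle=\langle\lambda(G+u)^2-(G+u)_+^2\rangle$. This is positive by Proposition 2, since adding one non-zero plane wave to $G$ cannot give an element of $\mathcal H$.
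- For $t=\infty$ and $k$ outside the star, the mean is at most $\frac14$ by Fact 1 and Lemma 3(3).
- For $t=\infty$ and $k$ in the star, use Lemma 3(2).

If the lemma failed, averages over growing discs would have a limit point that is an invariant probability measure under which $\Psi$ has mean at least $\lambda/2$. This contradicts the orbit means. ∎

**Lemma 6 (Compactness).** *Let $R=R_n\to\infty$. Let $f_n\in L^2$ be real with spectrum in $\mathbb A$, and suppose that $d_\omega(f_n)=1$ and $R\|\mathcal Lf_n\|_\omega\to0$. Then $\liminf\mathcal E(f_n)\ge0$. If $\mathcal E(f_n)\to0$, then $d_B(f_n)\to0$.*

*Proof.* We pass to subsequences freely. Call a sequence of real functions $u_n$ with spectra in $\mathbb A$ *admissible* if $\|u_n\|_\omega$ is bounded and $R\|\mathcal Lu_n\|_\omega\to0$. Such sequences have four properties.

**(a) Thin spectrum.** On the Fourier side, $\|\cdot\|_\omega$ is a rescaled Sobolev norm of order $-50$. So multipliers with $|\partial^\alpha b|\le CR^{|\alpha|}$ for $|\alpha|\le50$ are uniformly bounded for it.

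Let $t=R(1-|\xi|^2)$, and let $\beta\in C_c^\infty(-1,1)$ equal one near zero. Apply the bound to $\beta(t)$ and to $(1-\beta(t))/t$, the latter smoothly cut off outside $\mathbb A$. This shows that $u_n$ differs by $o(1)$ from an admissible sequence with spectrum within $1/R$ of the circle. We make this replacement before using sectors. It changes the quadratic-growth integrals below by $o(1)$.

**(b) Angular measure.** There is a finite measure $\mu$ on the circle with $\|\chi[u_n]\|_w^2\to\int|\chi|^2d\mu$ for every $\chi\in C_c^\infty$. To see this, take a weak limit of the power spectra of $\sqrt{w_R}\,u_n$. Commuting $\chi$ with $\sqrt{w_R}$ produces an $L^2$ error of $O(1/R)$. We write $|\mu|=\lim\|u_n\|_w^2$.

**(c) Transverse products.** For a fixed sector system and $l\ne j,j^*$, the norms $\|Z_jZ_l\|_w$ are bounded, by Lemma 1.

**(d) Envelopes.** Let $k_n\to k$ be unit vectors. The functions $V_n(X)=e^{-iRk_n\cdot X}u_n(RX)$ have a weak limit $A\in L^2(\omega)$, which we call the *envelope* along $k_n$. Admissibility gives $2ik_n\cdot\nabla V_n+\Delta V_n/R\to0$, so $k\cdot\nabla A=0$. The envelope of $\chi[u_n]$ is $\chi(k)A$.

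Let $G_n\in\mathcal H$ attain $d_\omega(f_n)$, and let $t_n$ be its amplitude. We distinguish two cases.

### C.1 Bounded amplitude

Here $f_n$ is admissible. Draw $X$ with density $w$, and put $F_n=f_n(RX+\cdot)$. Band limitation makes $F_n$ tight in $C^\infty(\mathbb R^2)$. Let $(X,F)$ be a limit in law.

A fixed translation of $F_n$ moves $X$ by $O(1/R)$, so $F$ is stationary. It is thus a random wave with $\mathbb EF^2\le|\mu|$. Since $\mathbb EF_n(y)^2\le C/\omega(y)$, the filtered fields converge jointly with $F_n$.

*Step 1: the energy.* We claim that $\int w_RQ(f_n)\to\mathbb EQ(F)$. Take a sector system satisfying (2). Replacing the field by $\sum_jY_j$ changes both sides by $O(\varepsilon)$ in the limit.

By (3) and (c), the variable $Q(\sum Y_j)-\sum Q(Y_j)$ is bounded in $L^2$, so its expectation converges. Translation by $\pi n_j$ sends $Y_j$ to $-Y_j$, up to an error of norm $O(1/M)\|Y_j\|_w+o(1)$. Since $Q$ is odd, $\sum_j|\int w_RQ(Y_j)|=O(1/M)+o(1)$. The same bound holds for $F$. Letting $M\to\infty$ and $\varepsilon\to0$ proves the claim.

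By Proposition 2,
$$2\,\mathcal E(f_n)\to\kappa|\mu|-\mathbb EQ(F)\ge\kappa\big(|\mu|-\mathbb EF^2\big)\ge0 .$$

Suppose from now on that the limit is zero. Then $F\in\mathcal H$ almost surely and $\mathbb EF^2=|\mu|$. Fatou's lemma bounds the spectral measure of $F$ by $\mu$, so the two are equal. Hence all the variables $|\chi[F_n](0)|^2$ are uniformly integrable. If $\mu=0$, we are done.

*Step 2: the amplitude.* Otherwise, choose three sectors $120^\circ$ apart, relabelled $1,2,3$, with $\int\chi_1^2d\mu>0$. Because $F\in\mathcal H$, the limiting filtered values satisfy
$$|Z_1|=|Z_2|=|Z_3|=:a,\qquad Z_1Z_2Z_3=a^3. \tag{6}$$
Before the limit, each function $|Z_j(R\,\cdot)|^2$ converges as a distribution to $U(X)=\mathbb E[a^2\mid X]$. The spectrum of $U$ is close to two transverse cones, so it is compact. Thus $U$ is smooth and polynomially bounded. Lemma 1 and Fatou's lemma give
$$\mathbb Ea^4\le\lim\int w_R|Z_1Z_2|^2=\mathbb E\,U(X)^2 .$$
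Therefore $a=\sqrt{U(X)}$ is a function of $X$.

*Step 3: a non-zero envelope.* By (6), (c) and uniform integrability,
$$\int\psi(X)^3(Z_1Z_2Z_3)(RX)\,dX\to\mathbb E[\psi(X)a^3]>0 .$$
Let $z_j$ be the Fourier transform of $\psi\,Z_j(R\,\cdot)$. It is bounded in $L^2$ and supported within distance 2 of $RI_j$. The integral above is a constant multiple of
$$\iint z_1(-\xi_2-\xi_3)\,z_2(\xi_2)\,z_3(\xi_3)\,d\xi_2\,d\xi_3 .$$
By transversality, fixing either variable confines the other to a set of bounded diameter. Schur's test bounds the integral by $C\sup|z_1|$.

Thus $|z_1|$ is bounded below at some points $Rk_{1,n}+O(1)$ with $k_{1,n}\in I_1$. The envelope $A_1$ of $Z_1$ along $k_{1,n}$ is therefore non-zero.

*Step 4: one grid on the whole window.* Let $k_{2,n},k_{3,n}$ be the rotations of $k_{1,n}$ into the other two sectors, and write $k_j=\lim k_{j,n}$. Let $V_j(X)=e^{-iRk_{j,n}\cdot X}Z_j(RX)$, with weak limits $A_j$.

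Lemma 1 gives $V_2V_3\rightharpoonup A_2A_3$. By (6), both $|V_j|-a$ and $aV_1-\overline{V_2V_3}$ tend to zero in measure, and they are bounded in $L^2_{\rm loc}$. Hence $|A_j|\le a$ and $aA_1=\overline{A_2A_3}$, together with its cyclic versions.

At almost every point, either all $A_j$ vanish or all have modulus $a>0$. By (d), the set where the second alternative holds is invariant in the directions $k_1$ and $k_2$. It has positive measure, so it has full measure. It follows that $a$ is constant, that $V_j\to A_j$ strongly in $L^2(w)$, and that $A_1A_2A_3=a^3$.

Each $A_j$ depends only on $k_j^\perp\cdot X$, and these three variables sum to zero. The measurable solutions of the resulting Pexider equation are
$$A_j=a\exp\big(i(\beta_j+\beta\,k_j^\perp\cdot X)\big),\qquad\textstyle\sum_j\beta_j=0 .$$
The term $\beta$ rotates the star by $\beta/R$, up to a frequency error of $o(1/R)$. So $2\operatorname{Re}(Z_1+Z_2+Z_3)$ is within $o(1)$ of $\mathcal H$ in $\|\cdot\|_w$.

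Finally, $\chi_1[F]$ is almost surely non-zero with spectrum $\{k_1\}$, so the star of $F$ is that of $k_1$. Uniform integrability gives $\|f_n-2\operatorname{Re}(Z_1+Z_2+Z_3)/\chi_1(k_1)\|_w\to0$. Hence $d_B(f_n)\to0$.

### C.2 Diverging amplitude

After a rotation, $G_n=t_n\sum_{j=1}^3\operatorname{Re}e_j$, where $e_j(x)=e^{ik_j\cdot(x-x_n)}$, the star is fixed, $x_n$ converges, and $t_n\to\infty$. The sequence $h_n=f_n-G_n$ is admissible. Let $A_j$ be the weak limit of $(h_n\bar e_j)(R\,\cdot)$. It is constant in the direction $k_j$.

Take band-limited mollifications $A_{j,n}\to A_j$ in $L^2(\omega)$, converging slowly enough that
$$p_n(x)=2\operatorname{Re}\sum_jA_{j,n}(x/R)\,e_j(x)$$
is admissible. Then $u_n=h_n-p_n$ is admissible and has zero envelope along all six star vectors. The squares $p_n^2$ are uniformly integrable for the measure $w_R\,dx$.

We have $\Psi(t,s)=\mathbf 1_{t>0}\,s^2$ when $|s|<|t|$, and $H\ne0$ almost everywhere. So for any $s_n$ bounded in $\|\cdot\|_w$,
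$$\Psi(G_n,s_n)-\mathbf 1_{G_n>0}\,s_n^2\to0\quad\text{in measure}. \tag{7}$$

*Step 1: separating the envelopes.* By (3), we have $|\Psi(G_n,h_n)-\Psi(G_n,p_n)-\Psi(G_n,u_n)|\le2|p_nu_n|$, which is uniformly integrable. By (7), the cross term in (5) is thus $2\int w_R(\lambda-\mathbf 1_{G_n>0})p_nu_n+o(1)$.

Approximate the indicator, boundedly and in measure, by its Fejér means. Each resulting term pairs $u_n$ with a slowly varying function times $e^{i\gamma\cdot x}$, where $\gamma\in\Gamma$. Such a term tends to zero: by the vanishing envelopes if $|\gamma|=1$, and by spectral separation otherwise. Periodic averaging of the $p_n$ term now gives
$$
\mathcal E(f_n)=\int w(X)\,q(A(X))\,dX+\int w_R\big(\lambda u_n^2-\Psi(G_n,u_n)\big)+o(1). \tag{8}
$$

*Step 2: different directions do not interact.* Let $\mu$ be the angular measure of $u_n$, and take a sector system for $u_n$ satisfying (2). By (3), (c) and (7), up to $O(\varepsilon)+o(1)$,
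$$\int w_R\Psi(G_n,u_n)=\sum_j\int w_R\Psi(G_n,Y_j)+2\sum_{j<l}\int w_R\mathbf 1_{G_n>0}\,Y_jY_l .$$

We show that the last sum tends to zero. By (c) and Fejér approximation, it suffices to treat $\int w_Re^{-i\gamma\cdot x}Z_jZ_l$ with $\gamma\in\Gamma$ and $l\ne j,j^*$. This integral vanishes for large $n$ unless $\gamma=k+k'$ with $k\in I_j$ and $k'\in I_l$. In that case $\gamma\neq0$, so $k,k'$ are star vectors by Fact 1. Their envelopes vanish, and Lemma 1 gives the limit zero.

*Step 3: each direction costs energy.* Since $R\to\infty$, we may average $\Psi(G_n,Y_j)$ over translations by $|y|\le\rho$, at a cost of $o(1)$. By (b), the function $Y_j(x+y)$ differs from $2\operatorname{Re}(Z_j(x)e^{in_j\cdot y})$ by at most $(C\rho/M)\|Y_j\|_w+o(1)$ in $\|\cdot\|_w$. The latter function is a plane wave in $y$. Lemma 5 gives
$$\int w_R\Psi(G_n,Y_j)\le(\lambda-c_1+C\rho/M)\|Y_j\|_w^2+o(1).$$
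Sum over $j$, and let $M\to\infty$ and $\varepsilon\to0$. Then (8) yields
$$\liminf\mathcal E(f_n)\ge\int w\,q(A)+c_1|\mu|\ge0 .$$

*Step 4: equality.* If $\mathcal E(f_n)\to0$, then $\mu=0$ and $q(A)=0$ almost everywhere. By Lemma 3(2), the $A_j$ have a common real part, and their imaginary parts sum to zero. Each $A_j$ depends only on $k_j^\perp\cdot X$. Hence, for some real constants,
$$A_j=\alpha+i(\beta_j+\beta\,k_j^\perp\cdot X),\qquad\textstyle\sum_j\beta_j=0 .$$
These parameters correspond to scaling, translating and rotating $G_n$. So $2\operatorname{Re}\sum_jA_j(x/R)e_j(x)$ is tangent to $\mathcal H$ at $G_n$. As $G_n$ is a nearest point, this function is orthogonal to $h_n$ in $L^2(\omega_R)$.

Passing to the limit gives $\sum_j\int\omega|A_j|^2=0$. Thus $\|h_n\|_w\to0$, and $d_B(f_n)\to0$. This proves Lemma 6. ∎

### C.3 Summing over windows

We use the Turán-type inequality of Nazarov (1993). If $p$ is a sum of $n$ exponentials $c_je^{i\nu_jt}$ with real $\nu_j$, and $E$ is a subset of positive measure of an interval $I$, then
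$$\sup_I|p|\le(C|I|/|E|)^{n-1}\sup_E|p|,$$
where $C$ is an absolute constant. Write $f^x=f(x+\cdot)$.

**Lemma 7.** *There is a constant $C_0$, independent of $R$, such that $\int d_\omega(f^x)^2dx\le C_0\int d_B(f^x)^2dx$ for all $f\in L^2$.*

*Proof.* A difference $p$ of two elements of $\mathcal H$ is a sum of at most 12 exponentials. Let $\delta$ be its root mean square on a disc of radius $R/2$. Then $|p|\le2\delta$ on at least three quarters of that disc. Suppose that the disc lies within distance $sR$ of a point $y$. In polar coordinates, some ray from $y$ meets this subset in length at least $cR/s$. Nazarov's inequality gives $|p(y)|\le Cs^{22}\delta$.

For $z\in\frac R2\mathbb Z^2$, let $G_z\in\mathcal H$ best approximate $f$ on $B(x+z,R)$. For neighboring $z,z'$, the root mean square of $G_z-G_{z'}$ on $B(x+z,R/2)$ is at most $C(d_B(f^{x+z})+d_B(f^{x+z'}))$. Put $s=1+|z|/R$. Telescoping along a shortest lattice path from $0$ to $z$ gives
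$$\operatorname{avg}_{B(x+z,R)}|f-G_0|^2\le Cs^{45}\sum_{z'\text{ on the path}}d_B(f^{x+z'})^2 .$$
Multiply by $s^{-100}$, integrate over $x$, and sum over $z$. ∎

*Proof of Proposition 1.* Let $\tau=1/(2C_0)$, and set $\mathcal E_K(f)=\mathcal E(f)+KR^2\|\mathcal Lf\|_\omega^2$. We claim that there is $c_2>0$ such that, for every $\varepsilon>0$ and all sufficiently large $K$ and $R$,
$$
\mathcal E_K(f)\ge-\varepsilon\,d_\omega(f)^2\ \text{ always},\qquad \mathcal E_K(f)\ge c_2\,d_\omega(f)^2\ \text{ if }d_B(f)^2\ge\tau\,d_\omega(f)^2 .
$$
Otherwise there are counterexamples with $d_\omega(f_n)=1$ and $K_n,R_n\to\infty$, and with $c_2\to0$ in the second statement. By (5), $\mathcal E(f_n)$ is bounded, so $R_n\|\mathcal Lf_n\|_\omega\to0$. Lemma 6 contradicts either failure.

By Lemma 7, the centers $x$ with $d_B(f^x)^2<\tau\,d_\omega(f^x)^2$ carry at most half of $\int d_B(f^x)^2dx$. Since $d_B\le Cd_\omega$, there is $c_3>0$, independent of $\varepsilon$, such that
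$$\int\mathcal E_K(f^x)\,dx\ge(c_3-\varepsilon C_0)\int d_B(f^x)^2dx .$$
Choose $\varepsilon=c_3/(2C_0)$. The left side is at most $E_R(f)$, because $\int w=1$ and $\int\omega\le1$. ∎

## D Proof of Theorem 2

The upper bound on $\mathrm{OPT}(\Omega)$ is part of Theorem 1. For the lower bound, we may assume that $L$ exceeds an absolute constant and that the disc is centered at the origin. Fix a non-zero smooth $\chi\ge0$ supported in the unit disc. Put $g=\chi(\cdot/L)H_+$ and $u=\chi(\cdot/L)H$, and let $P$ be the projection onto frequencies in $\mathbb A$.

The rapid decay of $\hat\chi$ and Fact 2 give, for every $N$,
$$\|g\|^2=\lambda\|u\|^2+O(L^{-N}),\qquad\|Pg-\lambda u\|+\|\mathcal L(Pg-\lambda u)\|=O(L^{-N}).$$
Also $\|u\|\asymp L$, and $\|\mathcal Lu\|\le C\|u\|/L$ because $\mathcal LH=0$. The lower bound on $m$ now gives
$$\langle g,\Sigma g\rangle\ge\|Pg\|^2-D'\|\mathcal LPg\|^2\ge(\lambda-CD'/L^2)\|g\|^2 .$$
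Any feasible pattern within $\varepsilon$ of the optimum therefore has value at least $\lambda-CD'/L^2-\varepsilon$. The disorder bound follows from Theorem 1. ∎
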